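\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}

\title{\textbf{The Latent Rank of Preferential Attachment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hub neighborhoods separate preferential attachment from rank-one inhomogeneous random graphs. We determine how far the rank can be raised before no separation is possible. Under the null hypothesis, each of $n$ vertices draws $m$ neighbors independently from its row of an unknown stochastic matrix of nonnegative rank $r$. This covers degree-corrected and mixed-membership models with $r$ communities. For linear preferential attachment with any $m\ge1$ and $\delta>-m$, observed as one unlabeled graph, the threshold is $r\asymp\log^3n$. Below $c\log^3n$, a single test based on neighborhoods of depth three has polynomially small error, uniformly over the null. At $C\log^3n$, a latent model reproduces the law of the entire graph within total variation distance $O(1/\log n)$, so every test fails. If the arrival order is observed, the required rank is polynomial in $n$.
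\end{abstract}

\noindent\textbf{Keywords:} Preferential attachment, inhomogeneous random graph, nonnegative rank, minimax testing, neighbor degree.

\section{Introduction}

A heavily cited paper may owe its position to the citations it collected early, or to a fixed appeal for certain groups of readers. Preferential attachment (PA) formalizes the first explanation \citep{ba}. Inhomogeneous random graphs (IRGs) formalize the second \citep{bjr}. An analyst who holds one network without time stamps would like to know whether the data can decide between them.

\citet{hw} give a positive answer when the latent kernel has rank one. The mean neighbor degree of a degree-$k$ vertex is then asymptotically constant, whereas under PA with $\delta>0$ it grows like $(m+\delta)\log k$. They also show that kernels of higher rank can produce trends in $k$, and their tests for such kernels require a specified null. A rejection therefore leaves open that a richer latent model explains the network. Rank one can be excluded, and rank $n$ can reproduce any graph. We ask where the transition lies.

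The answer is $\log^3n$, when rank is measured by the number of nonnegative factors. This is the number of overlapping communities, and it bounds from below the number of blocks in the models of \citet{kn} and \citet{abfx}. A number of communities of this order suffices to imitate all features of a PA graph simultaneously, including its hubs, spectrum and distances. A smaller order does not even suffice to imitate its neighborhoods of depth three.

Several lines of work compare growing and static graphs. \citet{callaway} and \citet{bp} identify degree correlations created by growth. Goodness-of-fit procedures address block models \citep{lei} or a given matrix of edge probabilities \citep{fr}. The P\'olya urn representation of \citet{bbcs} makes the edges of PA conditionally independent, but its matrix is triangular and has rank $n-1$. In the literature on embeddings, \citet{sssg} derive rank lower bounds from an abundance of triangles, which PA lacks. \citet{cmst} represent a Barab\'asi--Albert graph exactly by thresholding a matrix of rank $O(\sqrt n)$. We know of no earlier result that approximates the law of PA in total variation with polylogarithmic rank, or that separates it from all models of a growing rank.

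The proofs use several known ideas. The likelihood of an unlabeled PA graph involves the number of admissible arrival orders \citep{lms}, which is proportional to the volume of an order polytope \citep{stanley}. Permuting only part of the labels is a device used by \citet{kng} for change-point problems. Matching integrals indexed by trees is the principle behind Runge--Kutta order conditions \citep{butcher}. High-order quadrature with positive weights on a grid goes back to \citet{wilson}; see also \citet{fornberg}. Matching logarithmically many moments is familiar from nonparametric testing \citep{cl}.

There are three contributions. First, we construct a nonnegative kernel with $O(d^2)$ factors that acts on trees like the order relation $\one\{x<y\}$, up to an error exponentially small in $d$. Second, we show that substituting it for the arrival order leaves the law of the PA graph almost unchanged. Third, we give a test that needs no fitted kernel and attains the matching lower bound.

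Section~\ref{sec:models} defines the models and their local approximations. Section~\ref{sec:threshold} states the threshold and describes the imitating model. Section~\ref{sec:test} develops the test, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix. Throughout, $n$ is large, $(a)_k=a(a+1)\cdots(a+k-1)$, and $c,C$ are positive constants that depend only on $m$ and $\delta$ and may change between lines.

\section{Random Graph Models and Their Local Approximations}
\label{sec:models}

Fix $m\ge1$ and $\delta>-m$, and put
\[
\alpha=m+\delta,\qquad \gamma=\frac{m}{m+\alpha}.
\]
A \emph{configuration} is a map $G:[n]\times[m]\to[n]$. The \emph{slot} $e=(j,l)$ carries a directed edge with tail $e^-=j$ and head $e^+=G(j,l)$. The \emph{snapshot} of $G$ is the isomorphism class of its undirected multigraph. Only the snapshot is observed.

\subsection{Preferential attachment}

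We use the sequential model. Vertex $1$ has $m$ loops. Each vertex $j\ge2$ fills its slots one at a time, choosing $i<j$ with probability proportional to the current degree of $i$ plus $\delta$. This weight equals $\alpha$ plus the current in-degree. \citet{hw} exclude parallel edges, a convention with the same local limit \citep[Chap.~5]{vdh}.

The total weight at each step is deterministic. Hence every possible configuration, with in-degrees $k_v$, has probability
\begin{equation}\label{eq:lik}
\PP_{\PA}(G)=Z^{-1}\prod_{v}(\alpha)_{k_v},
\end{equation}
where $Z$ depends only on $n,m,\delta$.

\subsection{Latent models with fixed out-degree}

A sparse IRG with a fixed kernel has a positive fraction of isolated vertices, and PA has none. This difference says nothing about cumulative advantage, so we remove it by giving the null the correct out-degrees.

For a row-stochastic $n\times n$ matrix $\pi$, let $\PP_\pi$ be the law under which the slots are independent and $(j,l)$ has head $i$ with probability $\pi(j,i)$. A directed Poisson IRG conditioned on all out-degrees being $m$ has this law, with $\pi$ the row normalization of its kernel matrix.

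The \emph{nonnegative rank} $\rank_+\pi$ is the least $r$ for which
\[
\pi(j,i)=\sum_{a=1}^r\theta_a(j)\,w_a(i),\qquad \theta_a,w_a\ge0.
\]
Here $\theta_a(j)$ is the interest of $j$ in community $a$, and $w_a(i)$ is the appeal of $i$ in that community. The case $r=1$ is the analogue of the Chung--Lu model. We impose no bounds, smoothness or moment conditions on the factors.

Edge directions need not be observed, for the following reason.

\begin{lemma}[Unique orientation]\label{lem:orient}
Suppose that a configuration has no directed cycle other than loops. Then every configuration with the same undirected multigraph orients the edges in the same way.
\end{lemma}

\subsection{In-trees}

The \emph{in-tree} $T(v)$ is the rooted tree of directed walks of length at most three that end at $v$. The children of a node correspond to its incoming edges. Exactly $m^h$ walks of length $h$ start at each vertex, so the average size of $T(v)$ is $1+m+m^2+m^3$. For a function $F$ of rooted trees, write $\bar F=n^{-1}\sum_vF(T(v))$.

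A \emph{Poisson tree} is a multi-type branching process in which the types of the children of a type-$\xi$ node form a Poisson process of finite total mass $\Lambda(\xi)$. We need two such trees, both cut at depth three.
\begin{itemize}
\item In $\T_\pi$ the types are $[n]$ and the root is uniform. Type $i$ has a Poisson number of type-$j$ children, with mean $\lambda_{ij}=m\pi(j,i)$. Thus $\Lambda_i=\sum_j\lambda_{ij}$ and
\begin{equation}\label{eq:transport}
\sum_i\lambda_{ij}=m\quad\text{for every }j.
\end{equation}
\item In $\T_{\PA}$ a type is a pair $(q,\Gamma)$, and the $\Gamma$'s are independent $\mathrm{Gamma}(\alpha,1)$ variables. The $q$-values of the children form a Poisson process of rate $\Gamma/(1-q)$ on $(0,q)$, so $\Lambda=\Gamma q/(1-q)$. The root has $1-q=U^\gamma$ with $U$ uniform. This is the part of the P\'olya point tree reached through younger neighbors.
\end{itemize}

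\begin{proposition}[Local approximation with a rate]\label{prop:local}
Let $|F|\le1$. Then $\E_{\PA}|\bar F-\E F(\T_{\PA})|\le Cn^{-1/20}$. If $\rank\pi\le n^{1/10}$, then $\E_\pi|\bar F-\E F(\T_\pi)|\le Cn^{-1/20}$.
\end{proposition}

\section{The Rank Threshold}
\label{sec:threshold}

\subsection{Main result}

A test $\Psi$ is a $\{0,1\}$-valued function of the snapshot, and $\Psi=1$ decides for PA. The \emph{risk} of $\Psi$ against a class $\mathcal P$ of stochastic matrices is
\[
\PP_{\PA}(\Psi=0)+\sup_{\pi\in\mathcal P}\PP_\pi(\Psi=1).
\]
A test that ignores the data has risk one.

\begin{theorem}[The latent rank of PA]\label{thm:main}
For every $m\ge1$ and $\delta>-m$ there are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[\rm(i)] There is a random stochastic matrix $\pi$ with $\rank_+\pi\le C\log^3n$ such that the laws of the snapshot under the mixture $\E\,\PP_\pi$ and under $\PP_{\PA}$ are within total variation distance $C/\log n$. Hence every test has risk at least $1-C/\log n$ against $\{\rank_+\pi\le C\log^3n\}$.
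\item[\rm(ii)] The test of Section~\ref{sec:test} has risk at most $n^{-c}$ against $\{\rank_+\pi\le c\log^3n\}$.
\item[\rm(iii)] The same test has risk at most $n^{-c}$ against $\{\rank\pi\le c\log^2n\}$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) are uniform in $\pi$, so they also hold for random latent types with any joint law. Parts (i) and (iii) show that the threshold remains polylogarithmic when signed factors are allowed.

Part (i) depends on the loss of the labels.

\begin{proposition}[Observed arrival order]\label{prop:labeled}
If the configuration is observed with its arrival labels, there is a test whose risk against $\{\rank_+\pi\le cn^{1/3}\}$ tends to zero.
\end{proposition}

\subsection{A low-rank substitute for the arrival order}

For a directed multigraph $X$ on $s$ vertices and a kernel $H$ on $[0,1]^2$, define
\[
\Vol_H(X)=\int_{[0,1]^s}\prod_{e\in X}H(u_{e^+},u_{e^-})\,\mathrm du .
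\]
Write $\Vol(X)$ when $H(x,y)=\one\{x<y\}$. This is the probability that a uniform ordering of the vertices places every head before its tail.

\begin{theorem}[Positive approximation of the order kernel]\label{thm:kernel}
For every integer $d\ge2$ there is a measurable kernel $H$ with $0\le H(x,y)\le2\cdot\one\{x<y\}$ such that, with $C$ absolute,
\begin{enumerate}
\item[\rm(H1)] $H$ is a sum of at most $Cd^2$ products $a(x)b(y)$ with $a,b\ge0$;
\item[\rm(H2)] $\iint|H(x,y)-\one\{x<y\}|\,\mathrm dx\,\mathrm dy\le Cd^{-2}$;
\item[\rm(H3)] $|\Vol_H(X)-\Vol(X)|\le C\,16^s\,2^{-d}$ for every oriented tree $X$ on $s$ vertices.
\end{enumerate}
\end{theorem}

Rounding $x$ and $y$ to $d^2$ cells gives (H1) and (H2), but its error on trees is of order $d^{-2}$. The graph contains order $n$ small trees, so we need the exponential accuracy in (H3).

To build the model in Theorem~\ref{thm:main}(i), we cut $[n]$ into consecutive \emph{epochs} of geometrically increasing length. Each vertex receives a weight $w_i>0$ and a position $u_i\in[0,1]$. For $j\ge2$, row $j$ of $\pi$ is proportional to
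\begin{equation}\label{eq:kappa}
\kappa(j,i)=w_i\bigl(\one\{i\text{ is in an earlier epoch than }j\}
+\one\{i,j\text{ share an epoch}\}\,H(u_i,u_j)\bigr),
\end{equation}
and $\pi(1,1)=1$. The proof shows that the imitation succeeds even if the edge directions and the epoch of each vertex are revealed.

\begin{remark}[The three logarithms]
Informally, one factor $\log n$ counts the epochs. Within an epoch, a graph of size $n$ determines polynomials of degree $d\asymp\log n$ in the arrival time. Such polynomials locate the endpoint of a positive measure to accuracy $d^{-2}$. The arrival time of a vertex is an endpoint for the arrival times of its in-neighbors. Each epoch therefore needs order $d^2$ communities.
\end{remark}

\section{Testing Procedure}
\label{sec:test}

The test checks identities that hold at every latent type of $\T_{\PA}$. Set
\[
K=\lceil n^{1/1000}\rceil,\qquad d=\text{the largest odd integer}\le\varepsilon\log n,\qquad\rho=e^{-d}.
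\]
The constants in factors $e^{Cd}$ below do not depend on $\varepsilon$. We fix $\varepsilon>0$ last, so small that each of these finitely many factors is at most $K^{1/1000}$.

\subsection{Estimating products of latent quantities}

Consider a tree whose root has $k$ children, with subtrees $T_1,\dots,T_k$. For bounded functions $\varphi_1,\dots,\varphi_p$ of trees, define
\[
[\varphi_1,\dots,\varphi_p]=(1-\rho)^{k-p}\sum_{a_1,\dots,a_p\text{ distinct}}\ \prod_{b=1}^p\varphi_b(T_{a_b}).
\]
This function is bounded by $p!\,\rho^{-p}\prod_b\|\varphi_b\|_\infty$. In a Poisson tree with root type $\xi$, put $\langle\varphi\rangle(\xi)=\E_\xi\sum_a\varphi(T_a)$. The number $k$ is Poisson and the subtrees are i.i.d.\ given $k$. Therefore
\begin{equation}\label{eq:product}
\E_\xi[\varphi_1,\dots,\varphi_p]=e^{-\rho\Lambda(\xi)}\prod_{b=1}^p\langle\varphi_b\rangle(\xi).
\end{equation}
In particular, the squared error of a polynomial identity among the $\langle\varphi\rangle$ can be estimated without observing any type.

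\subsection{Two neighbor-degree identities}

For a tree whose root has $h$ children, let
\[
f_k=(k+1)\,\one\{h\ge k\}\prod_{l=h-k}^{h-1}\frac{l+1}{l+\alpha},\qquad V_k=\langle f_k\rangle,\qquad k\ge0.
\]
The product is at most $\max\{1,k!/(\alpha)_k\}$, so $0\le f_k\le C(k+1)^2$. Also $V_0=\Lambda$.

In $\T_{\PA}$, a node with $q=s$ has $h$ children with probability $(\alpha)_hs^h(1-s)^\alpha/h!$. The mean of $f_k$ under this law is $(k+1)s^k$. Integrating over the children of a root of type $(q,\Gamma)$ gives the first identity,
\begin{equation}\label{eq:id1}
V_k=\Lambda q^k .
\end{equation}
Applying \eqref{eq:product} and \eqref{eq:id1} at each child, and averaging over its Gamma variable, gives the second,
\begin{equation}\label{eq:id2}
\langle[f_k]\rangle=\frac\Lambda q\int_0^qs^kg(s)\,\mathrm ds,\qquad
g(s)=\E[\Lambda e^{-\rho\Lambda}\mid q=s]=\frac{\alpha s(1-s)^\alpha}{(1-s+\rho s)^{\alpha+1}}.
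\end{equation}
The first identity lets us assign an age to a vertex from the degrees of its in-neighbors. The second says that the ages of those in-neighbors, assigned in the same way, fill the range below it.

Write $g(s)=\sum_hg_hs^h$. The coefficients of $(1-s)^\alpha$ are summable, so
\begin{equation}\label{eq:g}
\sum_h|g_h|\le C\rho^{-\alpha-1},\qquad (1-s)g(s)\le\alpha,\qquad (1-s)g(s)\ge cs\ \text{ if }1-s\ge\rho/2.
\end{equation}
Define
\begin{align*}
\chi_k&=[f_k]-\sum_{h=0}^K\frac{g_h}{h+k+1}f_{h+k},\\
F_0&=K^{20}\sum_{k=0}^{2K-1}\Bigl([f_0,f_{k+1},f_0,f_{k+1}]-2[f_0,f_{k+1},f_1,f_k]+[f_1,f_k,f_1,f_k]\Bigr)+\sum_{k=0}^K[\chi_k,\chi_k].
\end{align*}
The function $F_0$ depends on three generations. By \eqref{eq:product}, in every Poisson tree,
\begin{equation}\label{eq:R}
\E_\xi F_0=e^{-\rho\Lambda(\xi)}R(\xi)^2,\qquad
R^2=K^{20}\sum_{k=0}^{2K-1}(V_0V_{k+1}-V_1V_k)^2+\sum_{k=0}^K\langle\chi_k\rangle^2,\qquad R\ge0.
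\end{equation}

\subsection{The test}

We also check that vertices of all ages are present. For $1\le l\le d$, let $k_l=\lceil e^l\rceil$ and
\[
U_l(s)=s^{k_l}(1-s^{k_l}),\qquad p_l(s)=U_l(s)^3-\kappa_0U_l(s)^2=\sum_kp_{l,k}s^k,\qquad F_l=\sum_kp_{l,k}[f_k].
\]

\begin{proposition}[Means under PA]\label{prop:means}
For a small constant $\kappa_0=\kappa_0(m,\delta)>0$, we have $\E F_0(\T_{\PA})\le K^{-1/2}/2$ and $\E F_l(\T_{\PA})\ge3\rho^{1/\gamma}$ for $1\le l\le d$.
\end{proposition}

The test sets $\Psi=1$ if the snapshot has an orientation with all out-degrees $m$ and no directed cycle other than loops, and if in that orientation
\begin{equation}\label{eq:test}
\bar F_0\le K^{-1/2}\qquad\text{and}\qquad\bar F_l\ge2\rho^{1/\gamma}\quad(1\le l\le d).
\end{equation}
Its validity rests on the following deterministic statement.

\begin{theorem}[The identities force high rank]\label{thm:rigid}
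Let $\pi$ be a stochastic matrix with $\E F_0(\T_\pi)\le2K^{-1/2}$ and $\E F_l(\T_\pi)\ge\rho^{1/\gamma}$ for $1\le l\le d$. Then $\rank_+\pi\ge cd^3$ and $\rank\pi\ge cd^2$.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

One snapshot can support preferential attachment against a latent explanation only if the complexity of that explanation is limited. The limit is of order $\log^3n$ communities, for every power-law exponent. Statistics built from neighbor degrees, the approach proposed by \citet{hw}, reach this limit. No global statistic can improve on them by more than a constant factor in the number of communities.

Some questions remain. Our test treats $m$ and $\delta$ as known, and its constants are chosen for the proof and are not suited to practical sample sizes. For ordinary rank, the threshold is located only between $\log^2n$ and $\log^3n$. The latent variables of the imitating model are dependent, and we do not know whether i.i.d.\ types suffice. Finally, the imitation uses the product form \eqref{eq:lik}, so other attachment conventions would need a further argument.

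\appendix

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:models}}

\begin{proof}[Proof of Lemma~\ref{lem:orient}]
Both orientations have all out-degrees equal to $m$. The non-loop edges on which they differ therefore form, in the first orientation, a subgraph with equal in-degree and out-degree at every vertex. If nonempty, this subgraph contains a directed cycle.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $M=n^{1/10}$.

\emph{Preferential attachment.} Give a node of $\T_{\PA}$ the birth time $(1-q)^{1/\gamma}$. After its Gamma variable is integrated out, a node that has $k$ children at time $u$ produces the next at rate $\gamma(\alpha+k)/u$. Take two independent copies with root birth times $U,U'$. We couple them with the in-trees of $\lceil nU\rceil$ and $\lceil nU'\rceil$, matching the time interval $((j-1)/n,j/n]$ with the arrival of vertex $j$.

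Suppose that the two forests agree so far and have at most $M$ nodes. In either process, the probability that step $j$ adds exactly one node, below a given node of depth at most two with $k$ children, is $\gamma(\alpha+k)/j+O(M^2/j^2)$. The probability of adding two or more nodes is $O(M^2/j^2)$. Thus the step can be coupled with error $O(M^3/j^2)$, and these errors sum to $O(M^3n^{-1/2})$ over $j>\sqrt n$.

With probability $1-O(Mn^{-1/2})$, the roots arrive at distinct steps after $\sqrt n$, and no other node is added in those two steps before the size limit is reached. By Markov's inequality, the in-trees have more than $M$ nodes with probability $O(1/M)$. The coupling therefore fails with probability $O(1/M)$. Expanding the square gives $\E_{\PA}(\bar F-\E F(\T_{\PA}))^2\le C/M$.

\emph{Latent models.} Changing one head alters $T(v)$ only if $v$ can be reached in at most two steps from the old or the new head. There are at most $2(1+m+m^2)$ such vertices. The Efron--Stein inequality gives $\operatorname{Var}_\pi\bar F\le C/n$. It remains to compare the in-tree of a uniform vertex with $\T_\pi$.

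Let $\sigma_i=\sum_j\pi(j,i)^2$. The columns of $\pi$ with $\Lambda_i\le M$ form a matrix with row sums at most $1$ and column sums at most $M$. Its squared operator norm is at most $M$, so
\[
\sum_{i:\Lambda_i\le M}\sigma_i\le M\rank\pi\le M^2 .
\]
At most $mn/M$ vertices have $\Lambda_i>M$. Hence at most $mn/M+M^8$ vertices have $\sigma_i>M^{-6}$. By \eqref{eq:transport}, the expected number of nodes of $\T_\pi$ with depth $h$ and type $i$ is $m^h/n$. So with probability $1-O(1/M)$, the tree has at most $M$ nodes and all of them have $\sigma_i\le M^{-6}$.

Such a node has $\pi(j,i)\le M^{-3}$ for all $j$. In a breadth-first construction, its children repeat a type with probability $O(M^{-2})$. Thus, with probability $1-O(1/M)$, all types are also distinct.

Give each child in $\T_\pi$ a uniform slot number, and fix an outcome $t$ with the preceding properties. Let $S$ be its set of types at depth at most two, and put $p_e=\sum_{i\in S}\pi(e^-,i)$. Then $\sum_ep_e^2\le mM\sum_{i\in S}\sigma_i\le mM^{-4}$. The probability of $t$ in the graph, divided by its probability in $\T_\pi$, is
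\[
\prod_{e\notin t}(1-p_e)\prod_e\exp(p_e)\ge\prod_e(1-p_e^2)\ge1-mM^{-4}.
\]
The two laws are therefore within total variation distance $C/M$.
\end{proof}

\subsection{Auxiliary lemmas}

The first lemma is a version, for nonnegative rank, of a trace inequality of \citet{ll}.

\begin{lemma}[Trace bound]\label{lem:trace}
Every nonnegative square matrix $A$ satisfies $(\tr A)^2\le\rank_+(A)\,\tr(A^2)$.
\end{lemma}

\begin{proof}
Write $A=\sum_{a\le r}u_av_a^{\top}$ with nonnegative vectors. Then
\[
\tr(A^2)=\sum_{a,b}(v_a^\top u_b)(v_b^\top u_a)\ge\sum_a(v_a^\top u_a)^2\ge(\tr A)^2/r.\qedhere
\]
\end{proof}

For odd $D$, define the even polynomial $S_D$ of degree $D-1$ by $S_D(\sin\theta)=\sin(D\theta)/(D\sin\theta)$. On $[-1,1]$,
\begin{equation}\label{eq:S}
|S_D(v)|\le\min\{1,1/(D|v|)\},\qquad S_D(v)\ge2/\pi\ \text{ for }|v|\le1/D.
\end{equation}
(In this subsection $\pi$ is the number.) The function $S_D(\sqrt z)$ is a real polynomial in $z$ whose zeros all lie in $(0,1)$. It equals $1$ at $z=0$, so it is at least $1$ for $z\le0$. Put $\psi(u)=u^{-1/2}(1+u)^{-2}$.

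\begin{lemma}[Extrapolation from cell averages]\label{lem:extra}
There are absolute constants $\eta_0,C>0$ with the following property. Let $D$ be odd, and cut $[0,1]$ into consecutive intervals $J_0,\dots,J_N$ of length at most $\eta_0D^{-2}$. There is a measurable $L:J_0\times[0,1]\to\mathbb R$ such that $L(x,\cdot)$ vanishes on $J_0$, is constant on each $J_b$, and satisfies
\[
|L(x,s)|\le CD^2\psi(D^2s),\qquad\int_0^1L(x,s)p(s)\,\mathrm ds=p(x)
\]
for every polynomial $p$ of degree at most $D$.
\end{lemma}

\begin{proof}
Let $P(s)=(1-s)S_D(\sqrt s)^4p(s)$ and $f(\theta)=P(\sin^2(\theta/2))$. This is a cosine polynomial of degree at most $3D$. Bernstein's inequality in $L^1$ \citep[Chap.~X]{zygmund} gives $\int_0^\pi|f'|\le3D\int_0^\pi|f|$.

The interval $J_b$ corresponds to an arc $\Theta_b$ of length at most $\pi\sqrt{\eta_0}/D$. Choose $s_b\in\bar J_b$ where $p$ equals its average over $J_b$. Then
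\[
\int_0^\pi|f|\le\sum_b|\Theta_b||P(s_b)|+3\pi\sqrt{\eta_0}\int_0^\pi|f|,\qquad\sup|f|\le4D\int_0^\pi|f|.
\]
For small $\eta_0$ we get $\sup_{[0,1]}|P|\le8D\sum_b|\Theta_b||P(s_b)|$. The term $b=0$ is at most half of the left side, and can be dropped at the cost of a factor two.

Since $\mathrm d\theta\le(s^{-1/2}+(1-s)^{-1/2})\,\mathrm ds$, we have $|\Theta_b|(1-s_b)\le4|J_b|/\sqrt{\sup J_b}$. The quantity $1+D^2s$ varies by a bounded factor on each $J_b$. By \eqref{eq:S}, $|P|\ge c|p|$ on $J_0$, and therefore
\[
|p(x)|\le C\sum_{b\ge1}\Bigl(\inf_{s\in J_b}D^2\psi(D^2s)\Bigr)\Bigl|\int_{J_b}p\Bigr|,\qquad x\in J_0.
\]
The Hahn--Banach theorem for this weighted $\ell^1$ norm supplies the values of $L(x,\cdot)$. Taking the admissible vector of least Euclidean norm makes them measurable in $x$.
\end{proof}

The next lemma is in the spirit of the Chebyshev--Markov--Stieltjes inequalities.

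\begin{lemma}[Resolution at an endpoint]\label{lem:edge}
Fix $c_0,C_0>0$ and $\kappa\in(0,1/2)$, and let $d$ be odd and large. Let $\tilde\nu$ be a positive measure on $\mathbb R$ with finite support, and let $0\le\omega\le C_0$ on $[0,1]$. Suppose that
\begin{equation}\label{eq:moments}
\Bigl|\int p\,\mathrm d\tilde\nu-\int_0^1p\,\omega\Bigr|\le d^{-10}\sup_{[0,1]}|p|\qquad\text{whenever }\deg p\le10d.
\end{equation}
Then, with constants $c,C,B$ depending only on $c_0,C_0,\kappa$:
\begin{enumerate}
\item[\rm(a)] $\tilde\nu([0,x])\le Cx$ for $d^{-2}\le x\le1$;
\item[\rm(b)] $\tilde\nu((-\infty,-x])\le Cd^{-10}x^{-4}$ for $x>0$;
\item[\rm(c)] if $x\ge Bd^{-2}$, $I=[(1-\kappa)x,(1+\kappa)x]\subset[0,1]$ and $\omega\ge c_0$ on $I$, then $\tilde\nu(I)\ge cd^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $p(z)=S_D(\sqrt z)^4$ with $D$ odd and $D\le x^{-1/2}\le3D$. It is nonnegative, at least $c$ on $[0,x]$, and has $\int_0^1p\le2D^{-2}$. For (b), take $p(z)=z^4S_d(\sqrt z)^{12}$. It is nonnegative, at least $x^4$ on $(-\infty,-x]$, and has $\int_0^1p\le2d^{-10}$.

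For (c), write $v=\sqrt z$ and $v_0=\sqrt x$. The function
\[
P(z)=S_d\bigl((v-v_0)/2\bigr)^4+S_d\bigl((v+v_0)/2\bigr)^4
\]
is even in $v$, so it is a real polynomial in $z$. It is at least $c$ when $|v-v_0|\le1/d$, and this range lies in $I$ if $B$ is large. On $[0,1]$ it is at most $\min\{2,C(1+d|v-v_0|)^{-4}\}$. Hence
\[
\int_0^1P^2\omega\ge c\,\frac{v_0}{d},\qquad
\int_0^1(z-x)^2P^2\omega\le C\int_0^1\frac{(v-v_0)^2(v+v_0)^3}{(1+d|v-v_0|)^8}\,\mathrm dv\le C\,\frac{v_0^3}{d^3}.
\]
Take $p(z)=\{1-(z-x)^2/(\kappa x)^2\}P(z)^2$. Then $\int_0^1p\,\omega\ge(v_0/d)\{c-C/(\kappa^2B)\}$, which is at least $cd^{-2}$ for large $B$. Moreover $p\le4\cdot\one_I$ on $\mathbb R$ and $\sup_{[0,1]}|p|\le Cd^4$. Now apply \eqref{eq:moments}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
\emph{Cells.} For $2\le k\le d+1$, call $[2^{-k},2^{1-k}]$ and its mirror image about $1/2$ the shells of index $k$. Let $D_k$ be the least odd integer at least $3d/k$, and put $\ell_k=2^{-k}D_k^{-2}$. Consecutive $\ell_k$ are comparable, and $\ell_k\le Cd^{-2}$. Write $\ell(x)=\ell_k$ on the shells of index $k$.

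Cut each shell into $\lceil D_k^2/\eta\rceil$ equal cells, where $\eta$ is a small absolute constant. The two remaining end intervals also count as cells. Since $\sum_kk^{-2}<\infty$, there are $O(d^2)$ cells. Call a cell \emph{active} if its shell has index at most $d$, and let $\Omega$ be the union of the active cells. Its complement has length $2^{1-d}$.

Let $J$ be an active cell of index $k$. Extend it to the right by whole cells to an interval of length between $2^{-k-2}$ and $2^{-k-1}$, and separately do the same to the left. These intervals meet only shells of index $k-1$, $k$ or $k+1$. For small $\eta$, Lemma~\ref{lem:extra} applies to both after rescaling, with $D=D_k$. It gives kernels $L_J^+(x',x)$ and $L_J^-(x',x)$ for $x'\in J$. As functions of $x$ they are constant on cells and supported to the right and left of $J$, respectively. They reproduce polynomials of degree at most $D_k$, and
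\begin{equation}\label{eq:L}
|L_J^\pm(x',x)|\le C\ell_k^{-1}\psi\bigl(\sup\nolimits_{z\in J}|x-z|/\ell_k\bigr).
\end{equation}

\emph{The kernel.} Let $T_J(x,y)=\one\{x,y\in J,\ x<y\}$. We move each such triangle off the diagonal by extrapolation. Put
\begin{gather*}
T_J^{-}(x,y)=\int_JL_J^-(x',x)T_J(x',y)\,\mathrm dx',\qquad
T_J^{+}(x,y)=\int_JT_J(x,y')L_J^+(y',y)\,\mathrm dy',\\
T_J^{-+}(x,y)=\int_JL_J^-(x',x)T_J^+(x',y)\,\mathrm dx',
\end{gather*}
and define
\[
H_0=\one\{x<y\}-\sum_{J\text{ active}}\bigl(T_J-T_J^--T_J^++T_J^{-+}\bigr),\qquad H=H_0\one_{\Omega\times\Omega}.
\]

\emph{Positivity, (H1) and (H2).} Let $Q(x,y)$ be the indicator that the cell of $x$ lies strictly to the left of the cell of $y$. We claim that each of $\sum_J|T_J^-|$, $\sum_J|T_J^+|$ and $\sum_J|T_J^{-+}|$ is at most
\begin{equation}\label{eq:small}
C\sqrt\eta\,(1+u)^{-2}\,Q(x,y),\qquad u=|x-y|/\ell(x),
\end{equation}
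with $C$ independent of $\eta$. All three sums vanish if $Q=0$ or if $x$ is in an end interval. Every contributing $J$ has $\ell_k$ comparable to $\ell(x)$.

In the first two sums only one $J$ contributes. The supremum in \eqref{eq:L} is then at least $\max\{|J|,|x-y|\}$, and $|J|\le\eta\ell_k$. This gives \eqref{eq:small}. In the third sum, $J$ lies between $x$ and $y$. As $\psi$ is decreasing,
\[
|T_J^{-+}(x,y)|\le\frac{C\eta}{\ell(x)}\int_J\psi\Bigl(\frac{z-x}{\ell(x)}\Bigr)\psi\Bigl(\frac{y-z}{\ell(x)}\Bigr)\mathrm dz .
\]
The sum is thus at most $C\eta\int_0^u\psi(v)\psi(u-v)\,\mathrm dv$. This is at most $C\eta(1+u)^{-2}$, because $(1+v)(1+u-v)\ge1+u$ and $\int_0^u\{v(u-v)\}^{-1/2}\mathrm dv$ is constant. The claim follows.

Fix $\eta$ so that \eqref{eq:small} is at most $Q/4$. Then $0\le H_0\le2\cdot\one\{x<y\}$, and on $\Omega\times\Omega$,
\[
H=\Bigl(\tfrac12Q+\sum_JT_J^--\sum_JT_J^{-+}\Bigr)+\Bigl(\tfrac12Q+\sum_JT_J^+\Bigr).
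\]
Both brackets are nonnegative. The first is constant on cells as a function of $x$, and the second as a function of $y$. Each is therefore a sum of one nonnegative product per cell, which proves (H1). Integrating \eqref{eq:small}, and adding the triangles and the complement of $\Omega\times\Omega$, proves (H2).

\emph{Action on polynomials.} For a polynomial $p$,
\[
\int p(x)\bigl(T_J-T_J^--T_J^++T_J^{-+}\bigr)(x,y)\,\mathrm dx
=\int_J\Bigl(p(x')-\int L_J^-(x',x)p(x)\,\mathrm dx\Bigr)(T_J-T_J^+)(x',y)\,\mathrm dx'.
\]
Take $p(x)=x^j$. The intervals attached to a cell of index $k$ lie within distance $\frac522^{-k}\le2^{-k/3}$ of one endpoint of $[0,1]$. The expansion of $x^j$ about that endpoint has absolute coefficient sum at most $2^j$. Its terms of degree above $D_k$ contribute at most $2^j2^{-kD_k/3}\le2^{j-d}$. The other terms are reproduced exactly. Also $\int|L_J^-(x',x)|\,\mathrm dx\le C$ by \eqref{eq:L}, and $|T_J-T_J^+|\le1$. Summing over $J$ gives
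\begin{equation}\label{eq:poly}
\sup_y\Bigl|\int_0^1x^j\bigl(H_0(x,y)-\one\{x<y\}\bigr)\mathrm dx\Bigr|\le C2^{j-d},\qquad j\ge0.
\end{equation}
The same argument with $L_J^+$ gives this bound for integration against $y^j$, uniformly in $x$.

\emph{Proof of (H3).} Root the tree $X$. Replace $H_0$ by $\one\{x<y\}$ on one edge at a time, treating each edge after all edges below it. When an edge is treated, the subtree below it integrates to a polynomial in the variable at its lower end. This polynomial is built from products and the operations $\int_0^y$ and $\int_y^1$. Its degree is at most $s$, and its absolute coefficient sum is at most $2^s$. The remaining factors are bounded by $2^s$. By \eqref{eq:poly}, each replacement costs at most $C8^s2^{-d}$. Passing from $H_0$ to $H$ costs at most $s2^s2^{1-d}$. Adding these errors proves (H3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
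Take $H$ from Theorem~\ref{thm:kernel} with $d=\lceil2\log_2n\rceil$. Let $n_0=\lceil\log^2n\rceil$, and let $\sigma\le1/8$ be a small constant depending on $m$. Each of the first $n_0$ vertices is an epoch. Once $a\ge n_0$ vertices are assigned, the next $\lceil\sigma a\rceil\le2\sigma a$ form a \emph{long} epoch, the last one being cut at $n$. There are $O(\log n)$ long epochs. The first term of \eqref{eq:kappa} needs one product per epoch, and the second needs $Cd^2$ per long epoch. Thus $\rank_+\pi\le C\log^3n$ for all $(u,w)$.

\emph{Two joint measures.} Permute the labels of the PA configuration uniformly within each epoch. This does not change the snapshot. Call $G$ admissible if vertex $1$ has $m$ loops, there are no other loops, and no edge points to a later epoch.

A \emph{cluster} is a connected loop-free multigraph inside one epoch, with at least one edge, whose edges occupy distinct slots. The non-loop edges of $G$ that stay within an epoch form a family $\mathcal X(G)$ of vertex-disjoint clusters. Let $\mathsf g$ be the law of $n$ independent $\mathrm{Gamma}(\alpha,1)$ variables, whose moments are $(\alpha)_k$. By \eqref{eq:lik}, the permuted configuration is the first marginal of the probability measure
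\[
\mathsf P(G,\mathrm dw)=Z^{-1}\prod_ew_{e^+}\prod_{X\in\mathcal X(G)}\Vol(X)\ \mathsf g(\mathrm dw),\qquad G\text{ admissible}.
\]
Define $\mathsf M$ in the same way with $\Vol_H$ in place of $\Vol$. Since $H$ vanishes on the diagonal,
\[
\mathsf M(G,\mathrm dw)=Z^{-1}w_1^m\,\one\{G(1,\cdot)\equiv1\}\int_{[0,1]^n}\prod_{e:\,e^-\ge2}\kappa(e^-,e^+)\,\mathrm du\ \mathsf g(\mathrm dw).
\]
For fixed $(u,w)$, this expression is a multiple of $\PP_\pi(G)$. Hence the restriction of $\mathsf M$ to any set of $w$, once normalized, has a first marginal that is a mixture of the required form.

\emph{Comparison for fixed weights.} Put $W_a=w_1+\dots+w_a$. For a cluster $X$ in the epoch that follows vertex $a$, let
\[
z(X)=\Vol(X)\prod_{e\in X}\frac{w_{e^+}}{W_a},\qquad z_H(X)=\Vol_H(X)\prod_{e\in X}\frac{w_{e^+}}{W_a},
\]
and let $\Delta(w)=\sum_X|z_H(X)-z(X)|$, the sum running over all clusters. Summing over the head of a slot that points to an earlier epoch gives the factor $W_a$ under both measures. Therefore, with $\mathcal X$ running over families of vertex-disjoint clusters,
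\begin{equation}\label{eq:gas}
\frac{\sum_G|\mathsf M-\mathsf P|(G,\mathrm dw)}{\sum_G\mathsf P(G,\mathrm dw)}
=\frac{\sum_{\mathcal X}\bigl|\prod_{\mathcal X}z_H-\prod_{\mathcal X}z\bigr|}{\sum_{\mathcal X}\prod_{\mathcal X}z}\le e^{\Delta(w)}-1.
\end{equation}
For the inequality, bound each term of the numerator by $\sum_{\emptyset\ne\mathcal S\subset\mathcal X}\prod_{\mathcal S}|z_H-z|\prod_{\mathcal X\setminus\mathcal S}z$. Then sum over $\mathcal S$ and $\mathcal X\setminus\mathcal S$ separately.

\emph{The law of the weights.} The function $\Delta$ is invariant under permutations within epochs, so we may index $w$ by arrival order. Its density with respect to $\mathsf g$ is then proportional to $W_1^m\prod_{j<n}W_j^m$.

Under $\mathsf g$, the ratios $\beta_j=w_j/W_j$, $j\ge2$, are independent $\mathrm{Beta}(\alpha,(j-1)\alpha)$ variables, independent of $W_n$. As $W_j=W_n\prod_{l>j}(1-\beta_l)$, under $\mathsf P$ they are independent $\mathrm{Beta}(\alpha,(j-1)\alpha+mj)$ variables. These are the urn variables of \citet{bbcs}. In particular,
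\begin{equation}\label{eq:beta}
\E\beta_j^k=\frac{(\alpha)_k}{((\alpha+m)j)_k}\le\frac{k!}{j^k}.
\end{equation}
Let $\mathcal E$ be the event that $\sum_{j\in I}\beta_j\le1/2$ for every long epoch $I$. Each sum has mean at most $1/4$, and the variances add to at most $2/n_0$. So $\mathsf P(\mathcal E^c)\le32/n_0$. On $\mathcal E$, the total weight at most doubles during each long epoch. For the epoch $I$ following $a$, this gives
\begin{equation}\label{eq:onE}
w_j/W_a\le2\beta_j\quad(j\in I),\qquad\sum_{j\in I}w_j/W_a\le1.
\end{equation}

\emph{Summing over clusters.} Fix this epoch and a size $s\ge2$. There are at most $(2\sigma a)^s/s!$ vertex sets. On each, the number of trees with degrees $(t_v)$ is $(s-2)!/\prod_v(t_v-1)!$. Each edge receives a direction and a slot in at most $2m$ ways. By \eqref{eq:beta}, $\E\prod_e2\beta_{e^+}\le(2/a)^{s-1}\prod_vt_v!$. There are at most $4^s$ degree sequences, and $\prod_vt_v\le2^s$. Thus
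\[
\E\Bigl[\sum_{X\text{ a tree of size }s}\ \prod_{e\in X}\frac{w_{e^+}}{W_a};\ \mathcal E\Bigr]\le a(C\sigma)^s.
\]
Any other cluster contains a spanning tree and one further edge. That edge has at most $ms^2$ choices and multiplies the moment bound by at most $2s/a$. By \eqref{eq:onE}, summing over all remaining edges costs at most $2^{ms}$. So the corresponding expectation over non-tree clusters is at most $(C\sigma)^s$.

For trees we use (H3). For other clusters, telescoping and (H2) give $|\Vol_H(X)-\Vol(X)|\le Cms2^{ms}d^{-2}$. For small $\sigma$ the sums over $s$ converge, and
\[
\E[\Delta;\mathcal E]\le C\sum_{\text{long epochs}}(a2^{-d}+d^{-2})\le C/\log n .
\]

\emph{Conclusion.} Restrict $\mathsf M$ to $\{\Delta\le1\}$. By \eqref{eq:gas}, its $L^1$ distance from $\mathsf P$ is at most $2\,\E\min\{\Delta,1\}\le C/\log n$. Normalizing at most doubles this distance. The bound on the risk follows by averaging $\PP_\pi(\Psi=1)$ over the mixture.
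\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labeled}]
Take $N\asymp n^{1/3}$ disjoint blocks of $\lceil n^{2/3}\rceil$ consecutive vertices. Let $\mathcal A$ be the event that no edge points to a later vertex and that every block contains at least $2c_1n^{1/3}$ edges. Under PA, each slot picks any given earlier vertex with conditional probability at least $c/n$. Chernoff bounds give $\PP_{\PA}(\mathcal A)\to1$ for small $c_1$.

Suppose that $\PP_\pi(\mathcal A)\ge1/n$, and let $A$ be the matrix of expected edge counts between blocks. By independence of the slots, the expected number of edges pointing to later vertices is at most $\log n$, and every $A_{aa}$ is at least $c_1n^{1/3}$. Scale the rows down so that $A_{aa}=c_1n^{1/3}$. All entries are $O(n^{2/3})$, so $\tr A\asymp n^{2/3}$ and $\tr(A^2)\le Cn+Cn^{2/3}\log n$. Lemma~\ref{lem:trace} gives $\rank_+\pi\ge\rank_+A\ge cn^{1/3}$. Thus $\one_{\mathcal A}$ is the required test.
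\end{proof}

\subsection{Proofs for Section~\ref{sec:test}}

\begin{proof}[Proof of Proposition~\ref{prop:means}]
By \eqref{eq:id1}, the first sum in \eqref{eq:R} vanishes. By \eqref{eq:id2} and \eqref{eq:g},
\[
|\langle\chi_k\rangle|=\Lambda\Bigl|\sum_{h>K}\frac{g_hq^{h+k}}{h+k+1}\Bigr|\le\frac{e^{Cd}\Lambda}{K}.
\]
Since $\Lambda^2e^{-\rho\Lambda}\le\rho^{-2}$, we get $\E F_0(\T_{\PA})\le e^{Cd}/K$.

Next, $\E F_l(\T_{\PA})=\E[p_l(q)g(q)]$, where $y=1-q$ has density $\gamma^{-1}y^{1/\gamma-1}$. Restricting to $y\in[1/k_l,2/k_l]$ and using \eqref{eq:g} gives $\E[U_l^3g]\ge ck_l^{1-1/\gamma}$. The bound $U_l\le\min\{k_ly,e^{-k_ly}\}$ gives $\E[U_l^2g]\le Ck_l^{1-1/\gamma}$. For small $\kappa_0$ it follows that $\E F_l(\T_{\PA})\ge c\rho^{1/\gamma-1}\ge3\rho^{1/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We assign ages to most vertices and show that they fill an interval of length $d/4$ with gaps $O(d^{-2})$. We then extract a nearly triangular matrix from $\pi$.

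\emph{Step 1: latent ages.} Put
\[
b_j=\Lambda_je^{-\rho\Lambda_j}\le\rho^{-1},\qquad\mu(S)=\frac1n\sum_{j\in S}b_j,\qquad v_k(j)=\frac{V_k(j)}{\Lambda_j},\qquad q_j=v_1(j),
\]
with $v_k(j)=0$ if $\Lambda_j=0$. Then $0\le v_k(j)\le C(k+1)^2$. Call $j$ \emph{regular} if $\Lambda_j\ge K^{-1/10}$ and $R(j)\le K^{-1/5}$. By \eqref{eq:R} and the Cauchy--Schwarz inequality, $n^{-1}\sum_jb_jR(j)\le2\rho^{-1}K^{-1/4}$. So the irregular vertices have $\mu$-mass at most $C\rho^{-1}K^{-1/20}$.

For regular $j$, we have $|v_{k+1}(j)-q_jv_k(j)|\le K^{-10}$ for $k<2K$, and $v_0(j)=1$. Hence $|v_k(j)-q_j^k|\le2K^{-9}\max\{1,q_j\}^{2K}$ for $k\le2K$. Taking $k=2K$ shows that $q_j^{2K}\le CK^2$. Therefore
\begin{equation}\label{eq:geom}
0\le q_j\le1+\rho/4,\qquad|v_k(j)-q_j^k|\le CK^{-7}\quad(k\le2K).
\end{equation}
If $j$ is regular and $q_j<1$, its \emph{age} is $t_j=-\log(1-q_j)$.

Call $i$ \emph{good} if it is regular and $\sum_{j\text{ irregular}}\lambda_{ij}b_j\le K^{-1/40}\Lambda_i$. From $b_i\le\Lambda_i$ and \eqref{eq:transport},
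\begin{equation}\label{eq:bad}
\mu(\text{not good})\le C\rho^{-1}K^{-1/40}.
\end{equation}

\emph{Step 2: ages of the in-neighbors.} Let $i$ be good with $t_i\in[d/4,d]$, and define the positive measure
\[
\nu_i=\frac{q_i}{\Lambda_i}\sum_{j\text{ regular}}\lambda_{ij}b_j\,\delta_{q_j}.
\]
For $k\le K$, the definition of $\chi_k$ gives
\[
\sum_j\lambda_{ij}b_jv_k(j)=\langle\chi_k\rangle(i)+\Lambda_i\sum_{h=0}^K\frac{g_hv_{h+k}(i)}{h+k+1}.
\]
Here $|\langle\chi_k\rangle(i)|\le R(i)\le K^{-1/10}\Lambda_i$. Apply \eqref{eq:geom} on both sides, and use goodness to discard the irregular $j$. This gives
\[
\Bigl|\int s^k\,\mathrm d\nu_i-\int_0^{q_i}s^kg(s)\,\mathrm ds\Bigr|\le e^{Cd}(k+1)^2K^{-1/40}.
\]
For $k>K$, both integrals are at most $e^{Cd}(1+\rho/4)^k$. Since $\rho K\ge\sqrt K$, the difference is at most $e^{Cd}K^{-1/40}(1+\rho/2)^k$ for every $k\ge0$. So for any power series $p=\sum_kp_ks^k$,
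\begin{equation}\label{eq:series}
\Bigl|\int p\,\mathrm d\nu_i-\int_0^{q_i}p\,g\Bigr|\le e^{Cd}K^{-1/40}\|p\|,\qquad\|p\|=\sum_k|p_k|(1+\rho/2)^k.
\end{equation}

Now change variable to
\[
x_i(s)=\frac{q_i-s}{2-q_i-s}=1-\frac{2(1-q_i)}{2-q_i-s}.
\]
If $s=1-e^{-t}$, then $x_i(s)=\tanh((t_i-t)/2)$. As $1-q_i\ge\rho$, we have $\|x_i\|\le5$, and $x_i<1$ on the support of $\nu_i$. Let $\tilde\nu_i$ be the image of $(1-x_i)\nu_i$ under $x_i$. The same operation turns $g(s)\,\mathrm ds$ on $[0,q_i]$ into the density
\[
\omega_i(x)=\frac{2(1-s)g(s)}{1+x}\quad\text{on }[0,x_i(0)],
\]
which we extend by zero. By \eqref{eq:g}, $\omega_i\le2\alpha$, and $\omega_i\ge c$ at points corresponding to $t\in[1,t_i]$.

The norm in \eqref{eq:series} is submultiplicative. A polynomial of degree at most $10d$ that is bounded by one on $[0,1]$ has absolute coefficient sum at most $e^{Cd}$. Hence $(\tilde\nu_i,\omega_i)$ satisfies \eqref{eq:moments}.

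For a set $I$ of ages, write $\nu_i\{I\}=\nu_i(\{1-e^{-t}:t\in I\})$. Given a constant $\Delta_0$, Lemma~\ref{lem:edge}(c) provides $B'\ge1$ such that
\begin{equation}\label{eq:near}
\nu_i\bigl\{[t_i-\tfrac76u,\ t_i-\tfrac56u]\bigr\}\ge cd^{-2}\qquad\text{for }B'd^{-2}\le u\le3\Delta_0 .
\end{equation}
Indeed, the image of this interval contains $[(1-\kappa)x,(1+\kappa)x]$, where $x=\tanh(u/2)$ and $\kappa$ depends only on $\Delta_0$.

\emph{Step 3: the ages are dense.} We have $\E F_l(\T_\pi)=n^{-1}\sum_jb_j\sum_kp_{l,k}v_k(j)$. Also $\deg p_l=6k_l\le K$ and $p_l\le\one\{U_l>\kappa_0\}$. If $q\ge0$ and $U_l(q)>\kappa_0$, then $\kappa_0<k_l(1-q)<\log(1/\kappa_0)$. The hypothesis on $F_l$, together with \eqref{eq:geom} and \eqref{eq:bad}, now gives a constant $\Delta_0$ for which the case $h=0$ of the following statement holds. With $\Delta_h=2^{-h}\Delta_0$,
\begin{equation}\label{eq:dense}
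\mu\bigl(j\text{ good}:|t_j-\tau|\le\Delta_h\bigr)\ge\tfrac12\rho^{1/\gamma}(c_2d^{-2})^h
\qquad\text{for all }\tau\in[d/2,\ 3d/4+4\Delta_h].
\end{equation}

Assume \eqref{eq:dense} for some $h$ with $\Delta_h\ge B'd^{-2}$, and let $\tau\in[d/2,3d/4+2\Delta_h]$. Let $S$ be the set of good $i$ with $t_i\in[\tau+\Delta_h,\tau+3\Delta_h]$. Let $S'$ be the set of regular $j$ with $|t_j-\tau|\le\Delta_h/2$. For $i\in S$, apply \eqref{eq:near} with $u=t_i-\tau$. By \eqref{eq:transport} and $\Lambda_i/q_i\ge b_i$,
\[
m\,\mu(S')=\frac1n\sum_i\sum_{j\in S'}\lambda_{ij}b_j\ge cd^{-2}\mu(S).
\]
The mass $\mu(S)$ is bounded below by \eqref{eq:dense} at $\tau+2\Delta_h$. As $h=O(\log d)$, the resulting bound on $\mu(S')$ is at least $e^{-Cd}$, which is much larger than \eqref{eq:bad}. Discarding the vertices that are not good loses at most half of it. This proves \eqref{eq:dense} for $h+1$, with a fixed $c_2>0$.

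\emph{Step 4: nonnegative rank.} Let $\Delta$ be the last $\Delta_h$ that is at least $B'd^{-2}$, and let $N=\lfloor d/(40\Delta)\rfloor\asymp d^3$. By \eqref{eq:dense}, there are good vertices $i_1,\dots,i_N$ whose ages satisfy $|\tau_a-d/2-10a\Delta|\le\Delta$. Define
\[
A_{ab}=d^2\,\nu_{i_a}\bigl\{[\tau_b-2\Delta,\tau_b]\bigr\},\qquad1\le a,b\le N.
\]
This matrix is obtained by multiplying $\pi^\top$ on both sides by nonnegative matrices, so $\rank_+A\le\rank_+\pi$. By \eqref{eq:near} with $u=\Delta$, we have $\tr A\ge cN$.

Let $k=b-a\ge1$. On $[\tau_b-2\Delta,\tau_b]$ the variable $x_{i_a}$ is at most $-c\min\{1,k/d^2\}$. Lemma~\ref{lem:edge}(b) gives
\[
A_{ab}\le C\min\{k,d^2\}^{-4}.
\]
For $0\le k\le d^2$, on $[\tau_a-2\Delta,\tau_a]$ we have $0\le x_{i_b}\le C(k+1)/d^2$ and $1-x_{i_b}\ge c$. Lemma~\ref{lem:edge}(a) gives $A_{ba}\le C(k+1)$. Finally, every entry is at most $Cd^3$, because $\nu_i$ has total mass at most $\alpha d+1$ by \eqref{eq:series} and \eqref{eq:g}. Consequently
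\[
\tr(A^2)\le CN\Bigl(1+\sum_{k\ge1}k^{-3}+Nd^3d^{-8}\Bigr)\le CN .
\]
Lemma~\ref{lem:trace} yields $\rank_+\pi\ge cN\ge cd^3$.

\emph{Step 5: ordinary rank.} Keep every $d$th vertex of this list and renumber. There remain $N'\asymp d^2$ vertices, with $|\tau_a-\tau_b|\ge c|a-b|/d$. Let
\[
P_b(s)=\prod_{a\ne b}x_{i_a}(s)=\sum_kP_{b,k}s^k.
\]
Each factor is analytic and bounded by one on the complex unit disc, so $|P_{b,k}|\le1$. We have $P_b(q_{i_a})=0$ for $a\ne b$. Moreover
\[
|P_b(q_{i_b})|\ge\prod_{k\ge1}\tanh^2(ck/d)\ge e^{-Cd},
\]
since $-\log\tanh$ is decreasing and integrable on $(0,\infty)$. By \eqref{eq:geom} and $q_{i_a}\le1-\rho$,
\[
\sum_{k=0}^KP_{b,k}v_k(i_a)=P_b(q_{i_a})+O(K^{-6}).
\]
The matrix on the left is thus strictly diagonally dominant and has rank $N'$. It factors through $\pi^\top$, because $v_k(i)=\Lambda_i^{-1}\sum_j\lambda_{ij}\E_jf_k$. Hence $\rank\pi\ge cd^2$.
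\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Each of $F_0,\dots,F_d$ is bounded by $e^{Cd}K^{25}$. By Proposition~\ref{prop:local} and Markov's inequality, all the $\bar F_l$ lie within $1/K$ of their tree means, except with probability at most $e^{Cd}K^{26}n^{-1/20}\le n^{-1/50}$. This holds under PA and under every $\PP_\pi$ with $\rank\pi\le n^{1/10}$.

Under PA, Lemma~\ref{lem:orient} shows that the test uses the true orientation. Outside the exceptional event, Proposition~\ref{prop:means} gives \eqref{eq:test}.

Under $\PP_\pi$, Lemma~\ref{lem:orient} shows that $\Psi=1$ implies \eqref{eq:test} for the true orientation. Outside the exceptional event, this forces the hypotheses of Theorem~\ref{thm:rigid}. As $d\asymp\log n$, those hypotheses cannot hold if $\rank_+\pi\le c\log^3n$ or $\rank\pi\le c\log^2n$, for a small enough $c$.
\end{proof}

\end{document}
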